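# Computing the Spark of a Unimodular Matrix: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tillmann proved that the spark of a rational unimodular matrix of full row rank can be computed in polynomial time. His proof relies on the polynomial solvability of linear programming, and other approaches rely on Seymour's decomposition of regular matroids. We give a proof that needs neither. For such a matrix with $n$ columns, the spark is the integer part of the smallest $\ell_1$-norm among $O(n^3)$ explicit vectors, which are generated by fixed-step subgradient iterations. The analysis consists of Cramer's rule, an exchange step and one inequality. We also reprove Tillmann's NP-completeness theorem for homogeneous linear systems by a short reduction from Clique. This reduction shows that those problems and the spark decision problem are NP-complete even for matrices with entries in $\{0,1\}$.

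## 1 Introduction

For a matrix $A\in\mathbb{Q}^{m\times n}$ with a nontrivial nullspace, let

$$\operatorname{spark}(A):=\min\{\|x\|_0 : Ax=0,\ x\neq 0\}, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. This number governs uniqueness in sparse recovery, and it is the girth of the matroid formed by the columns of $A$. Computing it is NP-hard in general [12, 19]. The main tractability result of Tillmann [18, Theorem 5] is that it can be computed in polynomial time if $A$ is *unimodular*, that is, if $A$ has rank $m$ and all its $m\times m$ submatrices have determinant $0$ or $\pm1$.

Our purpose is to prove this theorem from first principles. The idea is that an $\ell_1$-minimization problem whose value is an integer of size at most $n$ need not be solved exactly. An additive error below $1$ suffices, and the simplest subgradient iteration achieves this within $n^2$ steps. The resulting proof, including the running time analysis, takes about a page. The only algorithm it takes for granted is Gaussian elimination.

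Section 2 compares this with earlier proofs, and Section 3 contains the argument. In Section 4, which is independent of Section 3, we give a direct proof of the accompanying hardness result [18, Theorem 3] in a stronger form. Section 5 concludes. The remaining theorem of [18], on separating covering inequalities, is a direct application of the matroid greedy algorithm, and we do not revisit it. Statement numbers for [18] refer to the draft of March 7, 2018.

As in [18], we assume that $\operatorname{rank}(A)=m<n$ unless stated otherwise.

### 1.1 Notation & Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathcal N(A)$ for the nullspace of $A$, $A_j$ for its $j$-th column, and $e_j$ for the $j$-th unit vector. For an index set $S$, the submatrix $A_S$ consists of the corresponding columns, and $x_S$ is the corresponding part of a vector $x$. A *basis* is a set of $m$ indices of linearly independent columns. The support of $x$ is $\operatorname{supp}(x)$. The vector $\operatorname{sign}(x)$ is taken entrywise, with $\operatorname{sign}(0)=0$.

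If $\Pi$ is the orthogonal projection onto an affine subspace $L$, then Pythagoras' theorem gives

$$\|\Pi(x)-c\|_2\le\|x-c\|_2\qquad\text{for all } x \text{ and all } c\in L. \tag{2}$$

Ranks, inverses and nullspace vectors of rational matrices can be computed in polynomial time by Gaussian elimination [9].

## 2 Related Work

The closest work is the proof in [18]. It fixes one coordinate at a time to $1$, which gives $n$ sparse recovery problems. Each becomes a linear program after splitting the variables, and unimodularity makes its basic solutions integral. The programs are then solved by the ellipsoid method or an interior-point method. Aprile and Fiorini [2, Section 7] likewise find minimum-weight circuits of regular matroids by applying a polynomial-time linear programming algorithm to a compact formulation.

We keep the idea of fixing a coordinate and passing to the $\ell_1$-norm. Lemma 2 below is the familiar integrality fact behind these proofs, and we prove it directly. The simplification lies in the algorithmic step: the theorem that linear programs are solvable in polynomial time is replaced by the single estimate (5).

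A second approach uses Seymour's decomposition theorem, as in the algorithm of Golynski and Horton [7]. The recent random deletion algorithm of Chandrasekaran, Chekuri and Zhu [4] is very simple and needs only an independence oracle. However, it is randomized, and its analysis still uses the decomposition.

The estimate (5) is the textbook analysis of the subgradient method [17]. Projected subgradient steps have been used for numerical $\ell_1$-minimization by Lorenz, Pfetsch and Tillmann [13]. It is also known that relaxation and first-order methods can have polynomial bounds on suitably restricted linear programs. See Maurras, Truemper and Akgül [14] and, for totally unimodular constraints, Hinder [11] and Cole, Hertrich, Tao and Végh [5]. Our contribution is the observation that the spark requires only the most basic such method, with no restarts, rescaling or proximity bounds.

On the hardness side, [18, Theorem 3] is deduced from the NP-completeness of the spark problem [19]. The proof in [19] adapts a Clique reduction of Stockmeyer (see [15]) and uses exponentially large entries. Khachiyan's reduction from Subset Sum [12] is a short alternative, but it also needs large numbers. Hardness in the strong sense, and hardness for binary matrices, are left open in [18, Section 3 and Remark 8].

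Since then, Bhattiprolu, Guruswami, Lee and Ren [3] have proved inapproximability of the spark under randomized reductions, using tensor codes. There are also recent deterministic results for the related shortest vector problem [10, 20]. We make no priority claim for strong hardness itself. The point of Section 4 is that it has a short deterministic proof.

## 3 The Unimodular Case

For $j\in[n]$, let

$$L_j:=\{x\in\mathbb R^n: Ax=0,\ x_j=1\},$$

and let $J:=\{j: L_j\ne\emptyset\}$. Since $m<n$, the set $J$ is nonempty. For $j\in J$, let $\Pi_j$ be the orthogonal projection onto $L_j$, and define

$$x^{j,0}:=\Pi_j(0),\qquad x^{j,t+1}:=\Pi_j\Big(x^{j,t}-\tfrac1n\operatorname{sign}(x^{j,t})\Big). \tag{3}$$

**Theorem 1.** *Let $A\in\mathbb Q^{m\times n}$ be unimodular, with $\operatorname{rank}(A)=m<n$. Then*

$$\operatorname{spark}(A)=\Big\lfloor\ \min_{j\in J,\ 0\le t\le n^2}\|x^{j,t}\|_1\Big\rfloor. \tag{4}$$

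*In particular, $\operatorname{spark}(A)$ can be computed in deterministic polynomial time, using $O(n^5)$ arithmetic operations.*

Unimodularity enters only through the following lemma.

**Lemma 2.** *If $A$ is unimodular and $x\in L_j$, then $\|x\|_1\ge\operatorname{spark}(A)$.*

*Proof.* We use induction on the size of $S:=\operatorname{supp}(x)\setminus\{j\}$.

Suppose that the columns of $A_S$ are independent, and extend $S$ to a basis $B$. Then $j\notin B$, because the columns indexed by $S\cup\{j\}$ are dependent. Hence $A_Bx_B=-A_j$. By Cramer's rule, all entries of $x$ lie in $\{0,\pm1\}$, so $\|x\|_1=\|x\|_0\ge\operatorname{spark}(A)$.

Otherwise, choose a nonzero $z\in\mathcal N(A)$ supported in $S$. Replacing $z$ by $-z$ if necessary, we have $\operatorname{sign}(x)^\top z\le0$, and therefore $x_iz_i<0$ for some $i\in S$. Increase $\theta$ from $0$ until an entry of $x+\theta z$ indexed by $S$ first vanishes. No entry has changed sign, so

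$$\|x+\theta z\|_1=\|x\|_1+\theta\operatorname{sign}(x)^\top z\le\|x\|_1 .$$

The vector $x+\theta z$ lies in $L_j$ and has smaller support than $x$, so the induction hypothesis applies to it. □

*Proof of Theorem 1.* Put $g:=\operatorname{spark}(A)$. By Lemma 2, every iterate has $\ell_1$-norm at least $g$. To prove (4), we must find one with $\ell_1$-norm less than $g+1$.

Take a sparsest nonzero vector $c\in\mathcal N(A)$, and scale it so that an entry of largest absolute value, say $c_j$, equals $1$. Then $c\in L_j$ and $\|c\|_2^2\le\|c\|_1\le g\le n$. For this $j$, write

$$x^t:=x^{j,t},\qquad s^t:=\operatorname{sign}(x^t),\qquad d_t:=\|x^t-c\|_2^2.$$

By (2), we have $d_0\le\|c\|_2^2\le n$. Moreover, $(s^t)^\top x^t=\|x^t\|_1$, $(s^t)^\top c\le g$ and $\|s^t\|_2^2\le n$. Applying (2) again gives

$$d_{t+1}\ \le\ \big\|x^t-c-\tfrac1n s^t\big\|_2^2\ \le\ d_t-\tfrac2n\big(\|x^t\|_1-g\big)+\tfrac1n. \tag{5}$$

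Thus $d_{t+1}\le d_t-1/n$ whenever $\|x^t\|_1\ge g+1$. If this happened for all $t=0,\dots,n^2$, then $d_{n^2+1}$ would be negative. This proves (4).

It remains to bound the cost. Fix any $j\in[n]$, and let $M$ be $A$ with the row $e_j^\top$ appended. Then $j\in J$ if and only if $M$ has full row rank. In that case $\Pi_j(x)=w+Qx$, where

$$w=M^\top(MM^\top)^{-1}e_{m+1},\qquad Q=I-M^\top(MM^\top)^{-1}M .$$

Both are computed once, in polynomial time and with $O(n^3)$ arithmetic operations. Since $Qw=0$ and $Q^2=Q$, induction on $t$ gives

$$x^{j,t}=w-\tfrac1n\,Q\sum_{\tau<t}\operatorname{sign}(x^{j,\tau}).$$

The sum is an integer vector whose entries have absolute value at most $n^2$. Hence all iterates have polynomial encoding length. There are $O(n^3)$ iterates in total, and each costs $O(n^2)$ operations. □

**Remark 3.** *Deleting redundant rows from a nonzero totally unimodular matrix leaves a unimodular matrix with the same nullspace. Theorem 1 therefore gives the girth of any regular matroid that has a circuit and is presented by a totally unimodular matrix.*

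**Remark 4.** *The argument around (5) does not use unimodularity. For every rational matrix with $\operatorname{rank}(A)=m<n$, the right-hand side of (4) is thus a lower bound on the spark that can be computed in polynomial time.*

## 4 Hardness for Binary Matrices

We consider three decision problems from [18]. In each, the input is a rational matrix and a positive integer $k$.

- Spark$(A,k)$ asks whether some $x\ne0$ satisfies $Ax=0$ and $\|x\|_0\le k$.
- MinULR$_0^=(B,k)$ asks whether some $x\neq0$ violates at most $k$ of the equations $Bx=0$.
- MaxFS$_0^=(B,k)$ asks whether some $x\neq0$ satisfies at least $k$ of the equations $Bx=0$.

No rank assumption is made on $B$. Strong NP-completeness of the last problem was claimed in [1]. A gap in that argument is pointed out in [18], where ordinary NP-completeness of the last two problems is proved.

**Theorem 5.** *Spark, MinULR$_0^=$ and MaxFS$_0^=$ are NP-complete, even if all matrix entries lie in $\{0,1\}$. In particular, they are NP-complete in the strong sense.*

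We reduce from the NP-complete problem Clique [6]: given a simple graph $G=([\nu],E)$ and an integer $r$, decide whether $G$ has $r$ pairwise adjacent vertices. We may assume $E\neq\emptyset$ and $3\le r\le\nu$.

Choose a prime $p$ with $\nu<p\le2\nu$, which exists by Bertrand's postulate. For $v\in[\nu]$, put

$$a_v:=(1,v,v^2,\dots,v^{r-2})^\top \bmod p\ \in\{0,\dots,p-1\}^{r-1}.$$

Any $r-1$ of these vectors are independent over $\mathbb R$, because their determinant is congruent modulo $p$ to a nonzero Vandermonde determinant. (This way of obtaining general position with small coordinates goes back to Erdős, see [16].) With one variable $x_{uv}=x_{vu}$ per edge, consider the system

$$\sum_{v:\,uv\in E}x_{uv}\,(a_v-a_u)=0\qquad\text{for all } u\in[\nu]. \tag{6}$$

These are the equilibrium equations for a stress in a bar framework. The next lemma rests on two classical facts about such stresses (cf. [8]), both of which we prove.

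**Lemma 6.** *The system (6) has a nonzero solution with at most $\binom r2$ nonzero entries if and only if $G$ has a clique of size $r$.*

*Proof.* Let $K$ be a clique of size $r$. There is a nontrivial rational relation $\sum_{v\in K}\lambda_va_v=0$. All $\lambda_v$ are nonzero, since any $r-1$ of the vectors are independent. The first coordinate shows that $\sum_{v\in K}\lambda_v=0$. Put $x_{uv}=\lambda_u\lambda_v$ on the $\binom r2$ edges within $K$, and $x_{uv}=0$ elsewhere. For $u\notin K$, equation (6) holds trivially. For $u\in K$, its left-hand side is

$$\lambda_u\Big(\sum_{v\in K}\lambda_va_v-a_u\sum_{v\in K}\lambda_v\Big)=0.$$

Conversely, let $x\neq0$ solve (6), and let $H$ consist of the edges in $\operatorname{supp}(x)$ and their endpoints. For a vertex $u$ of $H$, equation (6) is a nontrivial linear relation among $a_u$ and the vectors of its neighbors in $H$. So $u$ has degree at least $r-1$ in $H$. Hence $H$ has $h\ge r$ vertices and at least $h(r-1)/2$ edges. If it has at most $\binom r2$ edges, then $h=r$ and $H$ is complete. □

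*Proof of Theorem 5.* All three problems lie in NP. A certificate for Spark is a dependent set of at most $k$ columns. For the other two, it is a sufficiently large set of rows whose rank is less than the number of columns.

We first make the coefficients of (6) binary. Replace each variable $x_e$ by $2p$ variables $y_{e,1},\dots,y_{e,2p}$, and add the equations $y_{e,i}+y_{e,i+1}=0$ for $i<2p$. These say that $y_{e,i}=(-1)^{i-1}x_e$, where $x_e:=y_{e,1}$. Every term $\alpha x_e$ in (6) has an integer coefficient with $|\alpha|<p$. Replace it by a sum of $|\alpha|$ distinct variables $y_{e,i}$, with $i$ odd if $\alpha>0$ and $i$ even if $\alpha<0$.

The new system $Ay=0$ has polynomial size and coefficients in $\{0,1\}$. Its solutions correspond bijectively to those of (6), with $\|y\|_0=2p\|x\|_0$. Put $k:=2p\binom r2$. By Lemma 6, Spark$(A,k)$ has a positive answer exactly if $G$ has a clique of size $r$. To meet the rank convention, delete redundant rows. If the nullspace is trivial, use the fixed negative instance $A=(1\ \ 1)$, $k=1$ instead.

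Now let $B$ consist of an identity matrix stacked on $k+1$ copies of $A$. Then

$$\|By\|_0=\|y\|_0+(k+1)\|Ay\|_0 .$$

This is at most $k$ if and only if $Ay=0$ and $\|y\|_0\le k$. Hence Spark$(A,k)$ and MinULR$_0^=(B,k)$ have the same answer. So does MaxFS$_0^=(B,N-k)$, where $N>k$ is the number of rows of $B$. □

## 5 Concluding Remarks and Outlook

Polynomial-time computability of the spark of a unimodular matrix follows from Lemma 2 and the estimate (5), without a general linear programming algorithm or a structure theorem. Theorem 5 shows that, unless P = NP, the hypothesis on the determinants cannot be replaced by a bound on the entries.

The iteration (3) was chosen for the brevity of its analysis, and we do not claim that it is fast in practice. It also uses the matrix itself and the fact that the optimum is a small integer. It therefore does not cover oracle access as in [4], or weights encoded in binary as in [2]. It would be interesting to have an equally elementary treatment of those settings.
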